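# Cliques Minimize the Latency of Spatial File Sharing for a Given Bandwidth Budget and Minimal Link Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the peer-to-peer model of Baccelli, Mathieu and Norros, peers arrive as a Poisson process, request exponentially distributed files, and serve each other at symmetric rates that depend on their positions. The mean latency is known to be at least its fluid approximation. We find the best possible form of this bound, at every load. On any domain of finite measure, if the integral of the rate function is at most $\gamma$ and every link carries at least a rate $c>0$, the ratio of the two latencies is at least $I_0(2n)/I_1(2n)$, where $n$ is the fluid download rate divided by $c$. Equality holds exactly for disjoint cliques of volume $\gamma/c$ and link rate $c$. An example shows that no upper bound holds over all geometries. We also disprove the hard-core conjecture of the same authors: for their TCP and UDP models, in the plane or on a large torus, the low-load density exceeds the conjectured one by a factor of at least $1.078$.

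## I. Introduction

When a peer-to-peer (P2P) system is limited by its links rather than by its access capacity, each new peer brings many new links, and latency can fall as the load grows. Baccelli, Mathieu and Norros [1] called this super-scalability and proposed a spatial birth-and-death process to study it.

They write the mean latency as $M W_f$, where $W_f$ is an explicit fluid approximation. The factor $M$ depends on the geometry and on the number $N_f$ of neighbors predicted by the fluid model. They prove that $M\ge1$ and conjecture that $M\sim1/N_f$ at low load. They compute $M$ exactly only for a toy example in which all peers are linked. This raises two questions. How far can the bound $M\ge1$ be raised? And which overlay is best?

### A. Contributions

**The optimal lower bound.** Our main result is that the toy example answers both questions (Theorem 1). Fix the integral of the rate function and the smallest rate that a link may carry. Then, on domains of finite measure and at every load, no static symmetric overlay does better than disjoint copies of the toy example, and every other overlay does strictly worse. In the constant-rate (UDP) model this gives
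$$M\ \ge\ \frac{I_0(2N_f)}{I_1(2N_f)},$$
where $I_0,I_1$ are modified Bessel functions. The bound is attained for each $N_f$. For the TCP model, the same bound holds with $N_f$ replaced by $2N_f$.

**The hard-core conjecture is false.** Cliques satisfy $N_fM\to1$ at low load. Conjecture 1 of [1] asserts that the planar models do too. We show that $\liminf N_fM\ge1.078$ for both TCP and UDP (Theorem 2).

**No worst geometry.** For each fixed $N_f$, the factor $M$ of the UDP model is unbounded over finite homogeneous metric spaces (Proposition 1).

### B. Related Work

The model, the bound $M\ge1$ and the solution of the toy example come from [1]; see also [2]. The later paper [3] constructs the stationary regime in Euclidean space for bounded, non-increasing, integrable rate functions. It also proves moment balance equations and the repulsion inequality behind $M\ge1$. We know of no earlier result that identifies an optimal geometry for this process.

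Manjrekar [4] studies a related hard-core process in which a newcomer fights all its neighbors at once. With fair fights it survives $k$ neighbors with probability $2^{-k}$, as it does here at low load. That work concerns existence and ergodicity, and leaves packing densities open.

Theorem 1 has static analogues. For instance, Cutler and Radcliffe showed that disjoint cliques minimize the number of independent sets among regular graphs; see the survey [5]. Our method borrows two ideas. One is to bound a stationary mean through the drift of a test function, as done for queueing networks in [6], [7]. The other is to prove that a graph is extremal by a dual certificate for local constraints, as in the occupancy method [8]. The certificate needed here is a pair of convex functions, and its construction is the core of the paper.

## II. The Toy Example

Suppose that peers arrive at rate $\rho$ and that each of them leaves at a rate equal to the number of other peers. The population is a birth-and-death chain on $\{1,2,\dots\}$. Its stationary law is proportional to $\rho^i/(i!\,(i-1)!)$ [1], with generating function
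$$u(s)=\frac{\sqrt s\,I_1(2\sqrt{\rho s})}{I_1(2\sqrt\rho)}.$$
We will use the following properties, valid for $0<s\le1$:
$$su''(s)=\rho u(s),\qquad 0<u(s)\le s,\qquad u(1)=1. \tag{1}$$
The mean population is
$$b:=u'(1)=\sqrt\rho\,\mathcal B(\sqrt\rho),\qquad\text{where}\quad \mathcal B(n):=\frac{I_0(2n)}{I_1(2n)}. \tag{2}$$
The function $\mathcal B$ exceeds $1$. It satisfies $\mathcal B(n)=1/n+O(n)$ as $n\to0$, and $\mathcal B(n)=1+1/(4n)+O(n^{-2})$ as $n\to\infty$. For example, $\mathcal B(1)\approx1.433$ and $\mathcal B(2)\approx1.158$.

## III. Model

### A. Dynamics

Peers live in a Borel space $D$ with a finite nonzero measure $m$. They arrive as a Poisson process of intensity $\lambda\,m(dx)\,dt$, with independent exponential file sizes of mean $F$.

Two peers at $x$ and $y$ serve each other at rate $f(x,y)$, where $f:D^2\to[0,\infty)$ is symmetric and measurable. They are *linked*, or *neighbors*, if this rate is positive. Rates add up, and a peer leaves when its download is complete. Thus, in the configuration $\Phi$, the peer at $x$ leaves at rate $F^{-1}\sum f(x,x')$, the sum being over the other peers $x'$.

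We consider stationary regimes in which every peer eventually leaves. On a torus, for the two models of Section III-C, there is exactly one [1, Proposition 1]. The density is $\beta_o=\mathbb E|\Phi|/m(D)$, and by Little's law the mean latency is $W_o=\beta_o/\lambda$.

### B. Mathematical Assumptions

We make two assumptions on the overlay.

- **(A1) Bandwidth budget:** $\int f(x,y)\,m(dy)\le\gamma$ for all $x$.
- **(A2) Minimal link rate:** every value of $f$ is either $0$ or at least $c$, where $c>0$.

No homogeneity is required. The fluid rate, the fluid latency and the factor $M$ are defined as in [1], and we add one dimensionless parameter $n$:
$$\mu_f=\sqrt{\lambda F\gamma},\qquad W_f=\frac F{\mu_f},\qquad M=\frac{W_o}{W_f},\qquad n=\frac{\mu_f}c.$$

### C. Examples of Bit Rate Functions

In the two main models of [1], peers are linked when their distance $r$ is at most $R$. We take the torus to be flat and square, of side at least $10R$. With $N_f=\pi R^2\lambda W_f$, the parameters are as follows.

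| Model | Rate for $r\le R$ | $\gamma$ | $c$ | $n$ |
|---|---|---|---|---|
| UDP | $C$ | $\pi R^2C$ | $C$ | $N_f$ |
| TCP | $C/r$ | $2\pi RC$ | $C/R$ | $2N_f$ |

The UDP model also makes sense on any metric space whose balls of radius $R$ all have the same measure. That measure then replaces $\pi R^2$.

## IV. Mathematical Analysis

### A. The Toy Example as a Bound

**Theorem 1 (Cliques are optimal).** *Assume (A1) and (A2). For every $\lambda>0$, every stationary regime satisfies*
$$M\ge\mathcal B(n).$$
*Equality holds if and only if $D$ can be partitioned into cells of measure $\gamma/c$ such that, almost everywhere, $f=c$ within cells and $f=0$ between cells.*

The proof is in Section VI. It compares three rates: that of a peer, that of one of its neighbors, and the rate offered at a location within its range. In a clique, the first two are equal and the third is larger by exactly one link. We build a test function whose drift charges any deviation from these relations, at every load.

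**Corollary 1.** *On the torus, $M>\mathcal B(N_f)$ for UDP and $M>\mathcal B(2N_f)$ for TCP, for all $N_f>0$.*

*Proof.* Apply Theorem 1 with the values of Section III-C. The inequalities are strict because a set of triples of positive measure has $x$ linked to $y$ and $y$ linked to $z$, but $x$ not linked to $z$. ∎

Assumption (A2) cannot be dropped. With the same budget $\gamma$, larger and larger cliques of slower and slower links bring $M$ arbitrarily close to $1$.

### B. Hard-Core Regime

Conjecture 1 of [1] states, among other things, that $N_fM=\pi R^2\beta_o$ tends to $1$ as $N_f\to0$. The next theorem refutes this. It also covers the infinite plane, where $\beta_o$ is the intensity of the peer process.

**Theorem 2 (Hard-core density).** *Consider a translation-invariant stationary regime in the plane, or on a torus of side at least $10R$. Assume that the rate depends only on the distance, is at least $c$ up to distance $R$, and vanishes beyond. Let $\varepsilon=\lambda\pi R^2F/c$. Then, for an absolute constant $C_0$,*
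$$\pi R^2\beta_o\ \ge\ \frac{16\pi+12\sqrt3}{16\pi+9\sqrt3}-C_0\,\varepsilon.$$
*The fraction equals $1.0789\ldots$*

We have $\varepsilon=N_f^2$ for UDP and $\varepsilon=2N_f^2$ for TCP. Hence $\liminf_{N_f\to0}N_fM\ge1.078$ in both cases.

The proof is in Section VIII. The conjectured density would require almost every location to be in range of exactly one peer. But a newcomer that replaces a peer does not cover the same disc, so holes and overlaps keep being created. The proof does confirm the qualitative part of the conjecture: the density of peers that have a neighbor is at most $\varepsilon/(\pi R^2)$.

The simulations of [1] give $N_fM\approx0.99$ for TCP at $N_f=1/32$. They use discrete time, and with their parameters each of two linked peers finishes within one step with probability at least $1-e^{-0.16}\approx0.15$. Simultaneous departures, which the continuous model excludes, may explain the low value. We have not rerun these simulations.

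### C. Absence of an Upper Bound

**Proposition 1.** *For every $N_f>0$ and every integer $j\ge1$, there is a homogeneous metric space with $2j$ points of equal mass on which the UDP model with parameter $N_f$ satisfies*
$$M\ge\frac{\sqrt{j/2}-1/8}{2N_f}.$$

The space is nearly bipartite, and the proof is in Section IX. In particular, convergence to the fluid limit as $N_f\to\infty$ cannot be uniform over geometries.

## V. Conclusion

For a given bandwidth budget and minimal link rate, the least possible mean latency is
$$\sqrt{\frac F{\lambda\gamma}}\;\frac{I_0(2\sqrt{\lambda F\gamma}/c)}{I_1(2\sqrt{\lambda F\gamma}/c)},$$
and only disjoint cliques achieve it. Within this model, a designer who is free to choose the overlay should form closed groups rather than overlapping neighborhoods. For the planar models, overlap still has a cost in the low-load limit.

We do not claim that the constant in Theorem 2 is sharp. We also do not know whether $M\ge\mathcal B(N_f)$ holds for every rate function of range $R$, or whether rates that adapt to the configuration can beat cliques.

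## VI. Appendix: Proof of Theorem 1

Take $F/c$ as the unit of time and $\gamma/c$ as the unit of volume, and divide $f$ by $c$. Then
$$F=1,\qquad f\in\{0\}\cup[1,\infty),\qquad \int f(x,y)\,dy\le1,$$
where $dy$ stands for $m(dy)$. The arrival intensity becomes $\rho=n^2$, and $W_f=1/n$. By (2), the claim is that $\mathbb E|\Phi|\ge b\,m(D)$. We may assume that $\mathbb E|\Phi|<\infty$.

### A. The Test Function

The following lemma is proved in Section VII.

**Lemma 1.** *For each $\rho>0$ there are positive, strictly decreasing, strictly convex functions $\varphi,g,\alpha$ on $[0,\infty)$ with the following properties. Put*
$$\psi(t)=\varphi(t+1)-\varphi(t),\qquad d(t)=g(t)-g(t+1),\qquad \zeta(t)=\alpha(t)-t\psi(t).$$
*Then $\alpha'=\psi$ and, for $t\in\{0\}\cup[1,\infty)$,*
$$\rho\psi(t)+\rho g(t)+t\,\zeta(t-1)\ \ge\ b, \tag{3}$$
$$\rho d(t)+\alpha(t)+t\,g(t)-t^2d(t-1)\ =\ 1. \tag{4}$$
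*At $t=0$, the terms containing $t-1$ are read as $0$.*

For a configuration $\Phi$, let $K(y)=\sum_{x\in\Phi}f(x,y)$ be the rate offered at the location $y$. Let $A_x$ be the rate that the peer $x$ receives from the other peers. Both lie in $\{0\}\cup[1,\infty)$. Define
$$U(\Phi)=\int\varphi(K(y))\,dy+\sum_{x\in\Phi}g(A_x).$$
With $\mathcal G$ the generator of the process, we will show that for every $\Phi$,
$$\mathcal GU(\Phi)\ \ge\ b\,m(D)-|\Phi|. \tag{5}$$

This implies the bound. Indeed, $U$ is nonnegative and $O(1+|\Phi|)$. In the stationary regime, departures from population size $k+1$ occur at the same mean rate as arrivals at size $k$. So the jumps of $U$ have finite mean total variation per unit time, and $\mathbb E\,\mathcal GU=0$.

### B. The Drift

We repeatedly use the following fact. If $h$ is convex and $v=0$ or $v\ge1$, then
$$h(t\pm v)-h(t)\ \ge\ v\,\big(h(t\pm1)-h(t)\big), \tag{6}$$
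where the right side is read as $0$ when $v=0$.

*Arrivals.* A newcomer at $z$ has rate $K(z)$. It adds $f(y,z)$ to $K(y)$ and $f(x,z)$ to $A_x$. Use (6), then $\int f\le1$ together with $\psi<0<d$. The contribution of arrivals to $\mathcal GU$ is at least
$$\rho\int\big[\psi(K(y))+g(K(y))\big]\,dy-\rho\sum_xd(A_x). \tag{7}$$

*Departures, effect on locations.* The peer $x$ leaves at rate $A_x$. By (6), the effect on the integral in $U$ is at least
$$-\sum_x\int f(x,y)\,A_x\,\psi(K(y)-1)\,dy.$$
The convex function $\alpha$ lies above its tangent at $K(y)-1$. Since $\alpha'=\psi$, this says that
$$-A_x\,\psi(K(y)-1)\ \ge\ \zeta(K(y)-1)-\alpha(A_x), \tag{8}$$
with equality only if $A_x=K(y)-1$. As $\alpha>0$ and $\int f\le1$, this contribution is at least
$$\int K(y)\,\zeta(K(y)-1)\,dy-\sum_x\alpha(A_x). \tag{9}$$

*Departures, effect on peers.* Removing the departing peer's own term contributes $-\sum_xA_xg(A_x)$. By (6), the effect on its neighbors is at least
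$$\sum_{(x,x')}f(x,x')\,A_{x'}\,d(A_x-1),$$
where the sum is over ordered linked pairs. Since $g$ is convex, $d$ is decreasing, so
$$(A_{x'}-A_x)\big(d(A_x-1)-d(A_{x'}-1)\big)\ge0.$$
By the symmetry of $f$, replacing $A_{x'}$ by $A_x$ in the sum can therefore only decrease it. The contribution is thus at least
$$\sum_x\big[A_x^2\,d(A_x-1)-A_x\,g(A_x)\big]. \tag{10}$$

Add (7), (9) and (10). By (3), the integrand is at least $b$. By (4), each peer contributes $-1$. This proves (5).

### C. The Case of Equality

If $D$ splits into cliques as in the statement, each cell is a copy of the toy example, and equality holds.

Conversely, suppose that $\mathbb E|\Phi|=b\,m(D)$. Then (5) is an equality almost surely. Since $\varphi$ is strictly convex and $\psi<0$, equality in (7) forces $f\in\{0,1\}$ almost everywhere, and $\int f(y,z)\,dz=1$ for almost every $y$.

Equality in (8) gives $A_x=K(y)-1$ for every peer $x$ and almost every $y$ linked to $x$. Arrivals have intensity $\rho\,dx$, and every state is held for a positive time. So a property of almost every stationary configuration $\Phi$ also holds for $\Phi+\delta_x$ and $\Phi+\delta_x+\delta_z$, for almost all $(\Phi,x,z)$.

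Apply this to the added peer $x$. With $K$ computed in $\Phi$, we get, for almost every $y$ linked to $x$,
$$K(x)=K(y)\qquad\text{and}\qquad K(x)+f(x,z)=K(y)+f(y,z).$$
Hence $f(x,\cdot)=f(y,\cdot)$ almost everywhere, for almost every linked pair $(x,y)$.

It follows that, outside a null set of points, any two neighborhoods are equal or disjoint up to null sets. Each has measure $1$, and almost all of its points have that same neighborhood. By the symmetry of $f$, these neighborhoods cover almost all of $D$. They form the required partition. ∎

## VII. Appendix: Proof of Lemma 1

We obtain the three functions as Laplace transforms of nonnegative functions of a variable $\tau>0$. Write
$$s=e^{-\tau},\qquad p=\tau(1-s),\qquad \nu=u(s).$$
Primes denote derivatives in $\tau$, except on $u$. By (1), $0<\nu\le s$, and $\nu=1+O(\tau)$ near $0$.

### A. A Boundary Value Problem

For a real number $\kappa$, consider the Volterra equation
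$$r(\tau)=\kappa-\int_1^\tau\frac{d\sigma}{p(\sigma)}\int_0^\sigma\nu\;+\;\rho\int_0^\tau\frac{d\sigma}{p(\sigma)}\int_0^\sigma p\,s\,r.$$
Since $\int_0^\sigma\nu\le1-e^{-\sigma}$, the first double integral is at most $|\ln\tau|$ in absolute value. Since $p$ is increasing, the second has the form $\int_0^\tau G(\tau,\xi)r(\xi)\,d\xi$ with $0\le G\le\tau e^{-\xi}$.

Let $h=1+\tau+|\ln\tau|$. Successive approximations converge, because the $i$-th correction is at most a constant times $h\,(\rho\int_0^\infty sh)^i/i!$. They give a solution $r=O(h)$. This solution is affine in $\kappa$, and the coefficient of $\kappa$ is at least $1$.

Put $Y=-p\,r'$. Then
$$Y(0)=0,\qquad Y'=\nu-\rho\,p\,s\,r. \tag{11}$$
The limit $Y(\infty)$ is finite, and is affine in $\kappa$ with nonzero slope. Choose $\kappa$ so that $Y(\infty)=0$.

At infinity we then have $Y=O(\tau^2e^{-\tau})$. So $r$ has a finite limit, and therefore $Y=O(\tau e^{-\tau})$. Near $0$ we have $Y=\tau+O(\tau^2)$, so $r(0+)=+\infty$.

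**We claim that $r\ge0$.** Otherwise, let $(\tau_1,\tau_2)$ be a maximal interval on which $r<0$, where $0<\tau_1<\tau_2\le\infty$. Then $Y(\tau_1)\ge0$ and $Y(\tau_2)\le0$. But (11) gives $Y'>0$ on the interval, a contradiction.

### B. A Second Positivity Property

Define
$$q=sr,\qquad\omega=(1-s)r,\qquad Z=Y-\tau\nu,\qquad H=u'(s)-\rho\omega.$$
Differentiating, and using (1) and (11), we get
$$\omega'=q-\frac Y\tau,\qquad Z'=\tau sH,\qquad H'=\rho\Big(\frac Z\tau-q\Big). \tag{12}$$
Moreover, $\omega(0+)=0$, $H(0+)=b$ and $Z(0)=Z(\infty)=0$. In particular, $Z\sim b\tau^2/2$ near $0$.

**We claim that $Z\ge0$.** Otherwise, let $(\tau_1,\tau_2)$ be a maximal interval on which $Z<0$, where $0<\tau_1<\tau_2\le\infty$. Then $H(\tau_1)\le0$. On the interval, $H'<0$ because $q\ge0$. Hence $H<0$ and $Z'<0$ there, which contradicts $Z(\tau_2)=0$.

Finally, $H$ has a finite limit at infinity, and
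$$H(\infty)\le0. \tag{13}$$
Indeed, if this limit were positive, $Z$ would eventually increase strictly to $0$, and so would take negative values.

### C. The Three Functions

Let $a=Z/\tau^2$, and write $\mathcal L[v](t)=\int_0^\infty e^{-t\tau}v(\tau)\,d\tau$. Define
$$g=\mathcal L[q],\qquad\alpha=\mathcal L[a],\qquad\varphi=\mathcal L\Big[\frac{\tau a}{1-s}\Big].$$
The three transformed functions are nonnegative, nonzero and integrable. So $g,\alpha,\varphi$ are positive, strictly decreasing and strictly convex. Also,
$$\psi=-\mathcal L[\tau a]=\frac{d\alpha}{dt},\qquad d=\mathcal L[s\omega].$$

*Proof of (3).* By (12), $\rho(\psi+g)=-\mathcal L[H']$. At $t=0$ this equals $b-H(\infty)$, which is at least $b$ by (13). For $t\ge1$, integration by parts gives
$$\rho\big(\psi(t)+g(t)\big)=b-t\,\mathcal L[H](t).$$
Now $sH=Z'/\tau=(\tau a)'+a$, and $\tau a$ vanishes at $0$ and at $\infty$. Hence
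$$\mathcal L[H](t)=\mathcal L[sH](t-1)=-(t-1)\psi(t-1)+\alpha(t-1)=\zeta(t-1).$$
So (3) holds, with equality for $t\ge1$.

*Proof of (4).* Let $w=Y/\tau$, so that $w(0+)=1$ and $w(\infty)=0$. By (11), $w'=-a-\rho s\omega$. Thus, for $t\ge0$,
$$\alpha(t)+\rho d(t)=-\mathcal L[w'](t)=1-t\,\mathcal L[w](t).$$
This is (4) at $t=0$. For $t\ge1$, the first identity in (12) gives
$$t\,d(t-1)=t\,\mathcal L[\omega](t)=\mathcal L[\omega'](t)=g(t)-\mathcal L[w](t).$$
Eliminating $\mathcal L[w]$ gives (4). ∎

## VIII. Appendix: Proof of Theorem 2

Choose units in which $\pi R^2=1$ and $\lambda=1$, and write $\beta=\beta_o$. Event rates are per unit area, and all $O(\cdot)$ constants are absolute. We may assume that $\varepsilon\le1$. We use rate conservation and the fact that Poisson arrivals see the stationary state [9].

Let $B(x)$ be the disc of radius $R$ around $x$. Let $L(y)$ be the number of peers in $B(y)$, and let $P_k=\mathbb P(L(y)=k)$. Then $\beta=\sum_kkP_k$.

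### A. Isolated Stars

Call a peer *busy* if it has a neighbor. Busy peers leave at rate at least $1/\varepsilon$, and departures occur at rate $1$. So busy peers have density at most $\varepsilon$. A disc of radius $R$ contains at most five points at mutual distances greater than $R$, hence at most five peers that are not busy. Therefore
$$\sum_{k>5}kP_k\le6\varepsilon. \tag{14}$$

Call an arrival at $z$ *quiet* if $B(z)$ contains no busy peer just before it. Arrivals that are not quiet have rate at most $\varepsilon$. A quiet arrival with $k\ge1$ neighbors creates a connected component which is a star, with center $z$ and $k\le5$ leaves.

In an isolated star, the departure rate of the center equals the sum of those of the leaves. So each successive departure is that of the center with probability $1/2$, whatever the link rates. The star ends when the center departs or no leaf remains, which takes mean time at most $5\varepsilon/2$.

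Call the star *undisturbed* if no peer arrives within distance $3R$ of $z$ before it ends. It evolves as an isolated star until such an arrival, so it is disturbed with probability $O(\varepsilon)$.

### B. Overlaps Raise the Density

Links are created at rate $\beta$, and so are destroyed at rate $\beta$. Give each departure a weight equal to its number of neighbors minus one. Weights are nonnegative, and they accumulate at rate $\beta-1$.

In an isolated star with $k$ leaves, the mean weight produced by the center is
$$e_k=\sum_{i=0}^{k-1}2^{-i-1}(k-i-1)=k-2+2^{1-k}.$$
Counting only undisturbed stars, and using (14), we get
$$\beta-1\ \ge\ \sum_{k\ge2}e_kP_k-O(\varepsilon). \tag{15}$$
We also have $\beta-1=-P_0+\sum_{k\ge2}(k-1)P_k$. Hence
$$P_0\ \le\ \sum_{k\ge2}(1-2^{1-k})P_k+O(\varepsilon). \tag{16}$$

### C. Holes Are Created

For a fixed location $y$, the count $L(y)$ jumps from $0$ to $1$ at rate $P_0$. So it also jumps from $1$ to $0$ at rate $P_0$.

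Suppose that $x$ is the only peer in $B(y)$, and that a quiet arrival occurs at $z\in B(x)$ with $|y-z|>R$. With probability at least $2^{-L(z)}-O(\varepsilon)$, the star is undisturbed and all its leaves depart. Since $B(y)$ lies within distance $3R$ of $z$, the departure of $x$ then takes $L(y)$ from $1$ to $0$. Distinct undisturbed stars give distinct jumps.

For each $y$, the possible positions $z$ lie within distance $2R$. Discarding the arrivals that are not quiet therefore costs only $O(\varepsilon)$. By translation invariance, with $\mathbb E_0$ the Palm expectation given a peer at $0$,
$$P_0\ \ge\ \beta\,\mathbb E_0\iint_{\substack{y,z\in B(0)\\|y-z|>R}}\mathbf 1_{\{L(y)=1\}}\,2^{-L(z)}\,dy\,dz-O(\varepsilon). \tag{17}$$

Two discs whose centers are at distance $2Rv$ overlap in an area
$$\ell(v)=\frac2\pi\Big(\arccos v-v\sqrt{1-v^2}\Big).$$
So the domain of integration in (17) has measure $\theta$, and each of its sections has area at most $\eta$, where
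$$\theta=1-\int_0^{1/2}8v\,\ell(v)\,dv=\frac{3\sqrt3}{4\pi},\qquad \eta=1-\ell(1/2)=\frac13+\frac{\sqrt3}{2\pi}.$$

On this domain $L(y)\ge1$ and $L(z)\ge1$, so
$$\mathbf 1_{\{L(y)=1\}}\,2^{-L(z)}\ \ge\ \tfrac12-\tfrac12\mathbf 1_{\{L(y)\ge2\}}-\big(\tfrac12-2^{-L(z)}\big).$$
Campbell's formula gives $\beta\,\mathbb E_0\int_{B(0)}\mathbf 1_{\{L(y)=k\}}\,dy=kP_k$. Thus (17) yields
$$P_0\ \ge\ \frac{\theta\beta}2-\eta\sum_{k\ge2}k(1-2^{-k})P_k-O(\varepsilon). \tag{18}$$

For $k\ge2$ we have $1-2^{1-k}\le e_k$ and $k(1-2^{-k})\le3e_k$. Both are equalities at $k=2$, and they follow from $e_k\ge k-2$ when $k\ge3$. Combining (18), (16) and (15), we obtain
$$\frac{\theta\beta}2\ \le\ (1+3\eta)(\beta-1)+O(\varepsilon).$$
Hence
$$\beta\ \ge\ \frac{2+6\eta}{2+6\eta-\theta}-O(\varepsilon)=\frac{16\pi+12\sqrt3}{16\pi+9\sqrt3}-O(\varepsilon).\qquad∎$$

## IX. Appendix: Proof of Proposition 1

Take two groups of $j$ sites, each site having mass $1/(j+1)$. Sites in different groups are at distance $1$, and distinct sites in the same group are at distance $2$. Let $R=C=F=1$ and $\lambda=N_f^2$. A ball consists of one site and the opposite group, so it has mass $1$.

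Let $n_i$ be the population of site $i$, and let $S=\sum_in_i(n_i-1)$. The total departure rate is at least $S$, which grows quadratically in $|\Phi|$. So the chain has a stationary law, and all its moments are finite. Put $X=\mathbb E|\Phi|$.

Pairs of peers sharing a site are created at mean rate $\lambda X/(j+1)$, and are destroyed at rate at least $S$. Hence $\mathbb ES\le\lambda X/(j+1)$.

Let $\Delta$ be the difference between the populations of the two groups. Arrivals move it by $+1$ and by $-1$, each at rate $\Lambda=\lambda j/(j+1)$. Links between the groups also move it up and down at equal rates. The remaining departures have total rate $S$.

For each integer $k$, the drift of $|\Delta-k|$ is therefore at least $2\Lambda\mathbf 1_{\{\Delta=k\}}-S$. Stationarity gives
$$\mathbb P(\Delta=k)\le\frac{\mathbb ES}{2\Lambda}\le\frac X{2j}.$$

Let $V$ be independent of $\Delta$ and uniform on $(-\frac12,\frac12)$. Then $\Delta+V$ has density at most $X/(2j)$, so
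$$X+\tfrac14\ \ge\ \mathbb E|\Delta+V|\ \ge\ \frac j{2X}.$$
This gives $X\ge\sqrt{j/2}-1/8$. Finally, $M=X/(N_f\,m(D))$ and $m(D)<2$. ∎
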